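# The Minimax Expected Dynamic Regret of Distributed Online Nonconvex Optimization with One-Point Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hua, Liu, Hong, Johansson and Wang state an expected dynamic regret bound of $O((1+\Theta_T^2+\omega_T^2)\sqrt T)$ for $n$ agents with smooth nonconvex losses and one function value per round. Here $\Theta_T$ measures the drift of the losses and $\omega_T$ is the path length of their minimizers. We determine the minimax order of this regret. Let $d$ be the dimension, $\tau$ the diameter of the network, and $V=\Theta_T/n$. For the averaged loss, the answer is
$$d^{1/3}\tau^{2/3}T^{1/3}V^{2/3}$$
up to universal constants, provided that $V\ge1$ and $\tau V/T$ is below an inverse polynomial in $d$. The upper bound needs neither convexity nor a bound on $\omega_T$. The lower bound holds for strongly convex losses and for agents that observe their entire losses. In this regime, therefore, one function value per round is as useful as full information, even in the dependence on the dimension. Randomization is essential: deterministic algorithms incur $\Omega(\sqrt{\tau TV})$.

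## I. Introduction

In distributed online optimization, $n$ agents make decisions for $T$ rounds while their private losses change. For nonconvex losses, the usual aim is to follow stationary points of the average loss $f_k$ over a convex set $\Omega$. Under one-point feedback, each agent learns a single value of its own loss in each round.

Hua et al. [1] evaluate the decisions $x_{j,k}$ of agent $j$ by the expected dynamic regret
$$\mathcal R_{j,T}=\sum_{k=1}^T\max_{y\in\Omega}\mathbb E\langle\nabla f_k(x_{j,k}),x_{j,k}-y\rangle. \tag{1}$$
Their bound is sublinear only when the drift and the path length are both $o(T^{1/4})$. We ask how far it can be improved.

The answer depends on a feature of their definition: the benchmark $y$ is optimized after the expectation, as in pseudo-regret. A smooth perturbation of height $\delta$ can change the gradient at a point by about $\sqrt\delta$. It changes the mean gradient over a Gaussian with covariance $\epsilon I$ by only $\delta/\sqrt\epsilon$. Spreading the decision in this way should cost $d\epsilon$, which suggests a regret of $(d\delta^2)^{1/3}$ per round.

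The difficulty is to produce such a distribution from a few function values of a moving nonconvex loss. Its mean gradient must be far smaller than its typical gradient, and it must respect the constraint.

### A. Related Works

One-point gradient estimation in online optimization goes back to [3], and Gaussian smoothing is analyzed in [4]. Residual feedback was introduced in [5], analyzed online in [6], and extended to networks in [1]. Stationarity regret under drift is studied in [2], [7], [9]. Most recently, Robert and Bianchin [8] obtained a square-root rate for one unconstrained agent with one-point feedback. Their gradient-norm criterion is stronger than (1) and is measured at the queried points. We know of no earlier bound for (1) below the square-root rate, and of no matching lower bound.

Each term of (1) is the error in an *expected variational inequality* [10]. For a fixed operator, these inequalities can be solved by cutting planes [10], [11]. We use that method as a fallback. Its solutions have finite support, however, so they do not provide the robustness to drift that we need.

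Several other ingredients have precedents. Adapting a Gaussian to a smoothed objective is familiar from natural evolution strategies [12] and variational inference [13]. Lee and Valiant [14] use Gaussian averages of a transformed loss for star-convex optimization. Our debiasing recursion resembles beta-encoding [15], combined with random truncation [16]. Our residual correction uses likelihood ratios [17]. The lower bound uses independent blocks as in [18] and distant agents as in [19].

### B. Main Contributions

1. We give a one-point algorithm with regret $O((d\tau^2TV^2)^{1/3})$ over time-varying digraphs and arbitrary convex bodies (Theorem 1). For a fixed domain and network, its regret is sublinear whenever $\Theta_T=o(T)$.
2. We prove a matching lower bound on every connected undirected graph (Theorem 3). For $n\ge2$, it holds with $\omega_T=0$.
3. We determine the full-information rate for all $\tau V/T\le1$, apart from a start-up cost of $\tau$ (Theorems 2 and 3).

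**Table I. Bounds for smooth nonconvex losses.** $\Phi_T$ and $\Psi_T$ denote the total variations of the losses and of their gradients.

| Reference | Feedback | Criterion | Bound |
|---|---|---|---|
| [2] | Gradient | Stationarity regret | $O((1+\Phi_T)\sqrt T+\Psi_T)$ |
| [1] | One-point | (1) | $O((1+\Theta_T^2+\omega_T^2)\sqrt T)$ |
| [8], one agent | One-point | $T\min_k\mathbb E\Vert\nabla f_k(x_k)\Vert$ | $O(\sqrt{dT(1+\Phi_T)})$ |
| Theorem 1, small $\tau V/T$ | One-point | (1) | $O((d\tau^2TV^2)^{1/3})$ |
| Theorem 3, small $\tau V/T$ | Full information | (1) | $\Omega((d\tau^2TV^2)^{1/3})$ |

### C. Outline

Section II gives the model and Section III the algorithm. Section IV states the results, Section V describes the worst-case example, and Section VI concludes. Proofs are in the Appendix.

*Notations:* Vectors carry the Euclidean norm. Matrices carry the operator norm, and a vector–matrix pair has norm $\|(z,B)\|=(\|z\|^2+\|B\|_F^2)^{1/2}$. The vectors $u,u_1,u_2,\dots$ are independent standard Gaussians, and $e_i$ is the $i$th coordinate vector. The letters $c,C$ denote positive universal constants that may change between occurrences.

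## II. Problem Formulation

### A. Graph Theory

At the end of each round, the agents exchange messages over a possibly time-varying digraph.

**Assumption 1.** There is a known integer $\tau\ge1$ such that an observation made in round $k$ can be relayed to every agent before round $k+\tau$ begins. The agents share a random seed.

For a fixed connected undirected graph, we take $\tau=\max\{1,\text{diameter}\}$. If the union of the graphs over each period of $U$ rounds is strongly connected, as in [1], then $\tau=nU$ is valid. The seed can be broadcast in $\tau$ initial rounds.

### B. Distributed Online Nonconvex Optimization

In round $k$, agent $i$ chooses a decision $x_{i,k}\in\Omega$ and a *probe* in $\Omega$. It observes the value of $f_{i,k}$ at the probe. As in Algorithm 1 of [1], the probe may differ from the decision, and only decisions enter the regret. We write $f_k=\frac1n\sum_if_{i,k}$.

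**Assumption 2.** The set $\Omega\subset\mathbb R^d$ is compact and convex, has diameter at most $1$, and contains a ball with center $x^\circ$ and radius $r>0$.

**Assumption 3.** The losses are fixed before play. Each is *admissible*, meaning that its gradient on $\Omega$ has norm at most $1$ and is $1$-Lipschitz.

For diameter $D$, Lipschitz constant $L_0$ and smoothness $L_1$, rescale $\Omega$ and divide the losses by $\max\{L_0D,L_1D^2\}$.

Given a benchmark $y\in\Omega$ and an admissible $f$, write
$$x_\lambda=x+\lambda(y-x),\qquad \mathcal Dq(x)=\langle\nabla q(x),y-x\rangle,\qquad \ell=-\mathcal Df.$$
Then $|\ell|\le1$, the function $\ell$ is $2$-Lipschitz, and
$$f(x_\lambda)\le f(x)-\lambda\ell(x)+\lambda^2/2\qquad(0\le\lambda\le1). \tag{2}$$
If $h$ is a difference of admissible functions and $|h|\le b\le1$, Taylor's formula with $\lambda=\sqrt b$ gives
$$|\mathcal Dh|\le3\sqrt b. \tag{3}$$

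### C. Gaussian Smoothing

A *frame* is a pair $(m,A)$ with $m\in\mathbb R^d$ and $\det A>0$. For measurable $w:\mathbb R^d\to[0,1]$, define
$$W(z,B)=\mathbb E\,w\big(m+A(z+(I+B)u)\big),\qquad W(z)=W(z,0).$$

**Lemma 1.** Let $X=m+A(z+u)$.

(a) For $\|B\|_F\le1/2$, the first three derivatives of $W(z,B)$ have operator norm at most $C$. Moreover,
$$\nabla W(z)=\mathbb E[w(X)u],\qquad \nabla^2W(z)=\nabla_BW(z,0)=\mathbb E[w(X)(uu^\top-I)].$$

(b) Let $y\in\Omega$, $\eta=A^{-1}(y-m)$ and $S=\langle u,\eta-z\rangle+d-\|u\|^2$. Let $q\ge0$ be Lipschitz on $\Omega$, and extend $q$ and $\mathcal Dq$ by zero outside $\Omega$. Then
$$\mathbb E\,\mathcal Dq(X)\le\mathbb E[q(X)S].$$

(c) For every measurable set $U$ and every $0<t\le1$,
$$\mathbb P\big(m+A(z+tu)\in U\big)\le t^{-d}e^{\|z\|^2/2}\,\mathbb P(m+Au\in U)^{1/2}.$$

### D. Dynamic Regret

For a random point $X\in\Omega$, let
$$\operatorname{Gap}(X,f)=\max_{y\in\Omega}\mathbb E\langle\nabla f(X),X-y\rangle\le1.$$
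Thus $\mathcal R_{j,T}=\sum_k\operatorname{Gap}(x_{j,k},f_k)$. This is the definition in [1, Section II-D], with a missing gradient symbol restored. Since [1] sums the local losses, its regret is $n$ times ours. The proof in [1] uses the minimizers of $f_k$ as benchmarks, and an upper bound on (1) covers that choice as well.

Following [1], put
$$\Theta_T=T\sum_i\max_k\sup_{\Omega}|f_{i,k+1}-f_{i,k}|,\qquad \omega_T=\sum_{i,k}\|x^*_{i,k+1}-x^*_{i,k}\|,$$
where $x^*_{i,k}$ minimizes $f_{i,k}$.

**Assumption 4.** The agents know a number $\theta>0$ with $\Theta_T\le nT\theta$.

In particular, $|f_{k+1}-f_k|\le\theta$. We write
$$\delta=\tau\theta,\qquad \epsilon=(\delta/d)^{2/3},\qquad \rho=(d\delta^2)^{1/3}=d\epsilon=\delta/\sqrt\epsilon.$$

## III. Residual Sampling Algorithm

Assume that
$$\delta\le(c_0r/d)^{480}, \tag{4}$$
where $c_0$ is a sufficiently small universal constant. Set
$$\kappa=\delta^{1/240},\quad \beta=\frac\kappa\epsilon,\quad N=\lceil\kappa^{-13}\rceil,\quad J=\lceil\log_2(1/\delta)\rceil,\quad K=2\tau\lceil\kappa^{-21}\rceil,\quad \bar\delta=3K\theta.$$
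Then $\kappa\le c_0^2$, and
$$d/r\le c_0\kappa^{-1/2},\qquad \kappa^{81}\le\beta\delta\le\kappa^{80},\qquad \bar\delta\le12\kappa^{-21}\delta,\qquad \beta\bar\delta\le\kappa^{58}. \tag{5}$$

Let $\psi(t)=1/(1+e^t)$. For a loss $f$ and a level $H$, define on $\Omega$
$$\sigma=\beta(f-H),\qquad w=\psi(\sigma),\qquad v=w(1-w),$$
and set $w=v=0$ elsewhere. These weights are tied to the regret by the identity
$$\mathcal Dw=\beta v\ell. \tag{6}$$

In a *joint probe*, all agents probe the same point $x$ and relay their values. Within $\tau$ rounds, all know the average $\hat f(x)$ and the corresponding weight $\hat w(x)$. If $x\notin\Omega$, no probe is made and $\hat w(x)=0$. A *coin at $x$* is a Bernoulli variable with mean $\hat w(x)$, obtained from a new joint probe.

The algorithm maintains an incumbent $a\in\Omega$, initially $x^\circ$, and uses three routines.

**FIT.** Probe $a$ and set
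$$H=\hat f(a)-5/\beta,\qquad m=a+\delta(x^\circ-a),\qquad A=\frac{\delta r}{10\sqrt d}I.$$
Repeat the following steps at most $\lceil8\kappa^{-7}\rceil$ times, returning the current frame if this limit is reached.

1. Probe $N$ fresh points $X_i=m+Au_i$. If some value is below $H+3/\beta$, make that point the incumbent and return *descent*.
2. Compute $g=\frac1N\sum_i\hat w(X_i)(u_i,u_iu_i^\top-I)+(0,\kappa I)$. If $\|g\|\le\kappa^3/2$, return the frame.
3. Put $(z,B)=\kappa^4g/\|g\|$ and replace $(m,A)$ by $(m+Az,A(I+B))$.

**SAMPLE.** Given a frame and a level, perform $\lceil1/\kappa\rceil$ independent trials of the following form.

1. Set $z_0=0$. For $j=0,\dots,J-1$, toss coins $b_i$ at $N$ fresh points $m+A(z_j+u_i)$, and put $g_j=\frac1N\sum_ib_iu_i$. Let $z_{j+1}$ be the projection of $2(z_j+g_j/\kappa)$ onto the ball $\|z\|\le8\kappa^2$.
2. Choose $j\in\{0,\dots,J-1\}$ with probability proportional to $2^{-j}$. Put $Z=z_j$ and $X=m+A(Z+u)$.
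3. Toss two coins at $X$, and accept $X$ if they show $(1,0)$.

Return the first accepted point, or $x^\circ$ if there is none. A run uses exactly $Q=\lceil1/\kappa\rceil(JN+2)\le\kappa^{-15}$ coins.

**CUT.** Set $P_1=\Omega$ and $\lambda=\sqrt{\bar\delta}$. For $j=1,\dots,\lceil3d\ln(1/\delta)\rceil$, let $x_j$ be the centroid of $P_j$, put $x'=x_j+\lambda(x^\circ-x_j)$, and set
$$[g_j]_i=\frac{\hat f(x'+\lambda re_i)-\hat f(x')}{\lambda r},\qquad P_{j+1}=\{y\in P_j:\langle g_j,x_j-y\rangle\ge0\}.$$
Return a distribution $\pi$ on the points $x_j$ that minimizes $\max_{y\in\Omega}\sum_j\pi_j\langle g_j,x_j-y\rangle$.

Time is divided into blocks of $K$ rounds. Rounds $1,2\tau+1,4\tau+1,\dots$ of a block are slots for joint probes. The routines need at most $C\kappa^{-20}$ slots in total, so each can be assigned fixed slots in advance.

> **Algorithm 1: Residual sampling**
>
> **In each block:** Run CUT and FIT. Unless FIT reports descent, run SAMPLE twice independently, obtaining $Y$ and $Y'$. Select one of the $Q$ coins of the first run uniformly at random. Probe its location jointly in every even round of the next block.
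>
> **Decision in round $k$:** Let $k'$ be the largest even integer with $k'\le k-\tau$. If $k'\le K$, play $x^\circ$. Otherwise, use the block preceding the one that contains $k'$.
>
> - If that block reported descent, play a draw from its distribution $\pi$.
> - Otherwise, let $\tilde p$ be the selected coin's original mean, and let $p$ be the weight of its location under $f_{k'}$, at the same level $H$. Set
> $$\xi=\frac{p-\tilde p}{\tilde p}\ \text{ if the coin showed }1,\qquad \xi=\frac{\tilde p-p}{1-\tilde p}\ \text{ if it showed }0.$$
> Play $Y$ with probability $\frac12+Q\xi$, and $Y'$ otherwise.

Appendix D shows that $Q|\xi|<1/2$. All agents make the same decision.

**Remark 1.** FIT ascends $W(0)+\kappa\ln\det A$. At a stationary frame, $\nabla^2W(0)=-\kappa I$, so the smoothed weight is locally strongly concave however nonconvex $f$ is. SAMPLE uses this curvature to cancel the mean gradient. Finally, the single residual $p-\tilde p$ brings an entire run of SAMPLE up to date to first order. This last step removes the cost of exploration from the leading term.

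## IV. Performance Analysis via Dynamic Regret

### A. Properties of the Sampler

Throughout this subsection, Assumptions 1–4 and (4) hold. The *window* of a block consists of that block and the next two. Losses in a window differ by at most $\bar\delta$. Every decision based on a block lies in its window.

**Definition 1.** Let $U_f=\{x\in\Omega:\sigma(x)<2\}$. A frame is *good for $f$* at level $H$ if
$$W(0)\ge0.003,\qquad \|(\nabla W(0),\nabla^2W(0)+\kappa I)\|\le\kappa^3,\qquad \mathbb P(m+Au\in U_f)\le\kappa^{12}.$$

**Lemma 2.** Given the past, with probability at least $1-\delta$, FIT either reports descent or returns a frame that is good for every loss in the window. At most $\beta(1+2T\theta)$ blocks report descent.

The next lemma is the main estimate.

**Lemma 3.** Let $f,f'$ be admissible with $|f'-f|\le2\delta$, and let the frame be good for $f$. Let $Y$ be the output of SAMPLE when all its coins use $f$. For every $y\in\Omega$, the function $\ell'=-\mathcal Df'$ satisfies
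$$\mathbb E\big[\ell'(Y)+\beta\delta|\ell'(Y)|\big]\le C\rho.$$

**Lemma 4.** Condition on the history up to the end of FIT, and suppose that its frame is good throughout the window. Every decision $x_k$ based on that block has $\operatorname{Gap}(x_k,f_k)\le C\rho$.

**Lemma 5.** A draw $X$ from the output of CUT has $\operatorname{Gap}(X,f)\le\kappa^{-11}\sqrt\delta$ for every loss $f$ in the window.

### B. Nonconvex Case

**Theorem 1.** Suppose that Assumptions 1–4 and (4) hold and that $T\theta\ge1$. Algorithm 1 uses at most one feasible probe per agent per round. For every agent $j$,
$$\mathcal R_{j,T}\le C\,T(d\tau^2\theta^2)^{1/3}.$$

**Remark 2.** Fix the domain and the network, and take $\theta=(1+\Theta_T/n)/T$. If $\Theta_T=o(T)$, then (4) holds for large $T$, and
$$\mathcal R_{j,T}\le C(d\tau^2T)^{1/3}(1+\Theta_T/n)^{2/3}.$$
For bounded $\Theta_T$, this improves the $T^{1/2}$ of [1] to $T^{1/3}$. For $\Theta_T=T^{1/4}$, where the bound of [1] becomes linear, it gives $T^{1/2}$.

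**Remark 3.** The exponent in (4) is not optimized, and we make no claim that Algorithm 1 is practical. When (4) fails and $\delta\le1$, the trivial bound $\mathcal R_{j,T}\le T$ gives the same rate with a factor polynomial in $d/r$. We do not determine the sharp one-point dependence on $d$ in that range.

**Theorem 2.** Suppose that Assumptions 1–4 hold, that $\delta\le1$, and that each agent observes its entire loss after deciding. Then some algorithm achieves, for every $j$,
$$\mathcal R_{j,T}\le\tau+5T\min\{(d\delta^2)^{1/3},\sqrt\delta\}.$$

### C. Convex Case

The worst case is already attained by strongly convex losses.

**Theorem 3.** Fix any connected undirected graph. Let $\Omega=\{x:\|x\|\le1/2\}$, $0<\delta=\tau\theta\le1$ and $T\ge2\tau$. For every algorithm, even with full information and shared randomness, there are strongly convex losses satisfying Assumptions 3 and 4 such that
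$$\max_j\mathcal R_{j,T}\ge c\,T\min\{(d\delta^2)^{1/3},\sqrt\delta\}.$$
For deterministic algorithms, the lower bound is $cT\sqrt\delta$. If $n\ge2$ and $\delta\le1/(3072d)$, the losses can be chosen with $\omega_T=0$.

Together, Theorems 1–3 show that on this ball, under (4) and $T\theta\ge1$, the minimax regret has order $T(d\tau^2\theta^2)^{1/3}$ for both one-point and full-information feedback.

**Remark 4.** The proof of the deterministic bound also applies to randomized algorithms if the maximum in (1) is moved inside the expectation. The order of these operations in [1] therefore changes the optimal exponent.

## V. A Worst-Case Example

Put $\nu=\lceil\tau/2\rceil$ and $b=\nu\theta\in[\delta/2,\delta]$. If $n\ge2$, every agent is at distance at least $\nu$ from one of the two ends of a diameter. Hence one end $j$ has a set $F$ of at least $n/2$ agents at distance at least $\nu$. If $n=1$, take $F=\{j\}$.

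For $n\ge2$, choose $p_i=t_i(1,\dots,1)/\sqrt d$ with $|t_i|\in[1/8,1/4]$ and $\sum_it_i=0$. For $n=1$, take $p_1=0$. Let
$$\gamma(t)=t(1-t^2)_+^2.$$
Then $|\gamma|\le1$, $|\gamma'|\le1$, the derivative $\gamma'$ is $8$-Lipschitz, and $\gamma'(t)\ge1-6t^2$.

Divide time into blocks of length $2\nu$. For each block, draw a sign $\varsigma$ and a coordinate $\iota$ independently and uniformly. In its $l$th round, set
$$f_{i,k}(x)=\tfrac14\|x-p_i\|^2+\mathbf 1_{\{i\in F\}}\,\varsigma\,\theta\min\{l,2\nu-l\}\,\gamma([x]_\iota/\mu), \tag{7}$$
where
$$\mu=\max\{5\sqrt b,(6b/d)^{1/3}\}.$$
During the first half of a block, agent $j$ does not know $(\varsigma,\iota)$. If it stays near the origin, it pays for the hidden slope. To avoid that slope, it must move about $\mu$ in most coordinates, which costs about $d\mu^2$.

## VI. Conclusion

For slowly drifting losses, the expected dynamic regret of [1] has minimax order $(d\tau^2TV^2)^{1/3}$, and one function value per round suffices to attain it. Two questions remain. The first is the true range of drift in which one-point feedback matches full information. The second is whether the rate survives when probes are also charged, since our probes may lie far from the decisions.

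## Appendix

In Appendices B–F, we use (5) and the smallness of $\kappa$ to absorb universal constants into powers of $\kappa$.

### A. Proof of Lemma 1

(a) Affine maps compose. A derivative at $(z,B)$ is therefore a derivative at the origin for another $[0,1]$-valued function, with the direction multiplied by $(I+B)^{-1}$. This at most doubles its norm, so it suffices to consider a unit direction $(z,B)$ at the origin.

The density of $tz+(I+tB)u$ is
$$\varphi_t(x)=(2\pi)^{-d/2}\det(I+tB)^{-1}\exp\big(-\tfrac12\|(I+tB)^{-1}(x-tz)\|^2\big).$$
At $t=0$, the first derivative of $\ln\varphi_t(u)$ is $\langle z,u\rangle+u^\top Bu-\operatorname{tr}B$. It is centered and has variance at most $2$.

The next two derivatives consist of bounded constants, linear forms of bounded norm, and boundedly many terms $u^\top Pu$. Each $P$ is a product of at least two factors $B$ or $B^\top$, so its nuclear norm is at most $1$. All three derivatives are thus Gaussian polynomials of degree at most two with bounded $L^2$ norms, and hence bounded $L^3$ norms. It follows that $\int|\partial_t^j\varphi_t|\le C$ at $t=0$ for $j\le3$. Differentiating the density also gives the stated formulas.

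(b) Let $\varphi$ be the density of $X$. Then $\operatorname{div}(\varphi(x)(y-x))=-\varphi(x)S$. By convexity, $y-x$ has a nonpositive outward normal component on $\partial\Omega$. Apply the divergence theorem to $q(x)\varphi(x)(y-x)$.

(c) The density of $z+tu$ is at most $t^{-d}$ times that of $z+u$. The likelihood ratio of $z+u$ with respect to $u$ has second moment $e^{\|z\|^2}$. Apply Cauchy–Schwarz. ∎

### B. Proof of Lemma 2

*Estimation.* Consider an average of $N$ independent terms $w_i(u_i,u_iu_i^\top-I)$ with $w_i\in[0,1]$. Each entry of a term is subexponential with a universal parameter. By Bernstein's inequality, an entry of the average deviates by more than $\kappa^5$ with probability at most $2e^{-cN\kappa^{10}}$. There are at most $2d^2$ entries, so
$$\mathbb P(\|\text{average}-\text{mean}\|>\kappa^4)\le e^{-1/\kappa}. \tag{8}$$

For $f$ in the window, let
$$\Phi(m,A)=\mathbb Ew(m+Au)+\kappa\ln\det A.$$
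In the coordinates $(z,B)\mapsto(m+Az,A(I+B))$, its gradient at the origin is $(\nabla W(0),\nabla^2W(0)+\kappa I)$. Drift changes the mean of $g$ by at most $2d\beta\bar\delta\le\kappa^4$. Outside the event in (8), we therefore have $\|g-\nabla\Phi\|\le2\kappa^4$ simultaneously for all $f$ in the window.

Let $U^*$ be the subset of $\Omega$ on which the first loss of the window has $\sigma<2.5$. It contains every $U_f$, and a probe in it triggers descent. If its Gaussian probability exceeds $\kappa^{12}$, a batch misses it with probability at most $e^{-1/\kappa}$.

A union bound over the iterations shows that, with probability at least $1-\delta$, neither kind of failure occurs. Assume this, and assume that no descent is reported.

*Termination.* With probability at least $0.99$, we have $\|u\|\le10\sqrt d$. For the initial frame, $m+Au$ then equals $a+\delta(x-a)$ for some $x\in\Omega$. At that point, $\sigma\le5+\beta(\delta+\bar\delta)\le5.1$. Hence initially $W(0)\ge0.99\,\psi(5.1)>0.005$. Also,
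$$\kappa|\ln\det A|\le C\sqrt\kappa\ln(1/\kappa)\le0.001,$$
so initially $\Phi\ge0.004$.

By Lemma 1(a), each update increases $\Phi$ by at least
$$\kappa^4(\kappa^3/2-2\kappa^4)-C\kappa^8\ge\kappa^7/4.$$

We claim that $\det A\le1000$ throughout. Whenever this holds, $W(0)\ge0.004-7\kappa\ge0.003$. Since $\operatorname{vol}\Omega\le1$, we also have $W(0)\le1/\det A$, so in fact $\det A\le334$. One update at most doubles the determinant, which proves the claim by induction.

Thus $\Phi\le1+7\kappa$, and there are at most $5\kappa^{-7}$ updates. FIT therefore stops in Step 2, where all three conditions of Definition 1 hold.

*Descents.* The quantity $f_k(a)-\min_\Omega f_k$ lies in $[0,1]$ and increases by at most $2\theta$ per round. Each descent lowers it by at least $2/\beta-2\bar\delta\ge1/\beta$. ∎

### C. Proof of Lemma 3

Goodness and Lemma 1(a) give
$$\|\nabla W(z)+\kappa z\|\le2\kappa^3,\quad \|\nabla W(z)\|\le10\kappa^3\qquad(\|z\|\le8\kappa^2), \tag{9}$$
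$$\|\nabla^2W(z)+\kappa I\|\le\kappa/2\qquad(\|z\|\le2\kappa^{3/2}). \tag{10}$$

**Step 1: The mean gradient cancels.** Let $\zeta_j=g_j-\nabla W(z_j)$. It has mean zero and $\mathbb E\|\zeta_j\|^2\le d/N\le1$. By (9),
$$\|2(z_j+g_j/\kappa)\|\le4\kappa^2+2\|\zeta_j\|/\kappa.$$
The projection is thus active only if $\|\zeta_j\|>2\kappa^3$, and it moves the point by at most $2\|\zeta_j\|/\kappa$. By (8) and Cauchy–Schwarz, its mean displacement $r_j$ satisfies $\|r_j\|\le2\kappa^{-1}e^{-1/(2\kappa)}\le\delta$.

Multiply the identity $\mathbb Ez_{j+1}=2\mathbb Ez_j+2\mathbb E\nabla W(z_j)/\kappa+r_j$ by $\kappa2^{-j-1}$ and sum. This gives
$$\sum_{j<J}2^{-j}\mathbb E\nabla W(z_j)=\kappa\Big(2^{-J}\mathbb Ez_J-\sum_{j<J}2^{-j-1}r_j\Big).$$
Since $2^{-J}\le\delta$,
$$\|\mathbb E\nabla W(Z)\|\le\delta. \tag{11}$$

**Step 2: The effect of the perturbation.** Fix $y\in\Omega$ and $\|z\|\le8\kappa^2$. Write $\mathbb E_z$ and $\mathbb P_z$ for expectation and probability over $X=m+A(z+u)$. Functions on $\Omega$ are evaluated at $X$ and extended by zero. With $\eta$ and $S$ as in Lemma 1(b), put $s=\|\eta\|$. Then
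$$(\mathbb E_zS^2)^{1/2}\le s+2\sqrt d.$$

For $\lambda>0$, define the cutoff
$$\chi=\min\{1,(\beta\lambda\ell-1)_+\}.$$
It satisfies $|\mathcal D\chi|\le2\beta\lambda$ almost everywhere. Lemma 1(b) with $q=\chi w$, together with (6), gives
$$\beta\,\mathbb E_z[\chi v\ell]\le\mathbb E_z[\chi wS]+2\beta\lambda. \tag{12}$$
Also, $\beta(1-\chi)v\ell_+\le1/(2\lambda)$. Taking $\lambda=\beta^{-1/2}$ yields
$$\beta\,\mathbb E_z[v\ell_+]\le s+2\sqrt d+3\sqrt\beta. \tag{13}$$

Let $h=f'-f$, so that $\ell'=\ell+\mathcal D(2\delta-h)$. Apply Lemma 1(b) to $q=v(2\delta-h)$, which takes values in $[0,\delta]$. Since $|\mathcal Dv|\le\beta v|\ell|$,
$$\mathbb E_z[v(\ell'-\ell)]\le\delta\,\mathbb E_z|S|+4\beta\delta\,\mathbb E_z[v|\ell|].$$

Put $\phi=\ell'+\beta\delta|\ell'|$. By (3), $|\ell'|\le|\ell|+5\sqrt\delta$. Each of $\sqrt d$, $\sqrt\beta$ and $\beta\sqrt\delta$ is at most $\epsilon^{-1/2}$. Using $|\ell|=2\ell_+-\ell$ and (13), we obtain
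$$\mathbb E_z[v\phi]\le(1-5\beta\delta)\,\mathbb E_z[v\ell]+C\delta(s+\epsilon^{-1/2}). \tag{14}$$

**Step 3: The case $s\le10\epsilon^{-1/2}$.** By (6), Lemma 1, (9) and (10),
$$\beta\,\mathbb E_z[v\ell]\le\langle\nabla W(z),\eta-z\rangle-\operatorname{tr}\nabla^2W(z)\le\langle\nabla W(z),\eta\rangle+2\kappa d.$$
Average over $z=Z$. By (11) and $\beta\ge1$, we get $\mathbb E[v\ell]\le\delta s+2d\epsilon$. Hence (14) gives $\mathbb E[v\phi]\le C\rho$.

**Step 4: The case $s>10\epsilon^{-1/2}$.** Here the Gaussian is narrow in the direction of $y$, as can happen near the boundary. We show that, for every $\|z\|\le8\kappa^2$,
$$\beta\,\mathbb E_z[v\ell]\le-\kappa^{5/2}s/8. \tag{15}$$
Set $t=\kappa^{3/2}$, and now define $\chi$ with $\lambda=t/s$. We have
$$s\ge\kappa^{-80},\qquad \beta\le\kappa s^2/100,\qquad \beta\lambda\le\kappa^{5/2}s/100.$$

First consider a point with $\chi(x)>0$. There $\beta\lambda\ell(x)>1$, so (2) gives
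$$\sigma(x_{1/s})\le\sigma(x)-1/t+1.$$
Thus either $x_{1/s}\in U_f$ or $w(x)\le e^{-1/t}$. For every $\lambda'\in[0,1]$,
$$X_{\lambda'}=m+A\big(z+\lambda'(\eta-z)+(1-\lambda')u\big). \tag{16}$$
For $\lambda'=1/s$, the shift in (16) has norm at most $2$, and $(1-1/s)^{-d}\le2$. Lemma 1(c) gives $\mathbb P_z(X_{1/s}\in U_f)\le C\kappa^6$. Therefore $\mathbb E_z[\chi^2w^2]\le C\kappa^6$. By (12) and Cauchy–Schwarz,
$$\beta\,\mathbb E_z[\chi v\ell]\le C\kappa^3s+2\beta\lambda. \tag{17}$$

For the remaining part, put $\Delta=\beta\lambda\ell$. On $\Omega$, we claim that
$$(1-\chi)v\Delta\le\psi(\sigma-\Delta)-\psi(\sigma)+2\cdot\mathbf 1_{U_f}.$$
There are three cases.

- On $U_f$, the left side is at most $1/2$ and the right side is at least $1$.
- If $\sigma\ge2$ and $\Delta>2$, the left side is zero and the right side is nonnegative.
- If $\sigma\ge2$ and $\Delta\le2$, convexity of $\psi$ on $[0,\infty)$ gives $\psi(\sigma-\Delta)-\psi(\sigma)\ge v\Delta$. Moreover, $\chi\Delta\ge0$.

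By (2), $\psi(\sigma-\Delta)\le w(x_\lambda)+\beta\lambda^2/8$. Outside $\Omega$, we have $w(x_\lambda)-w(x)\ge0$. Lemma 1(c) also gives $\mathbb P_z(X\in U_f)\le2\kappa^6$. Consequently,
$$\lambda\beta\,\mathbb E_z[(1-\chi)v\ell]\le\mathbb E_zw(X_\lambda)-W(z)+\beta\lambda^2/8+4\kappa^6. \tag{18}$$

Since $\|\lambda\eta\|=t$, equation (16), Lemma 1(a), (9) and (10) imply
$$\mathbb E_zw(X_\lambda)\le W(z+\lambda\eta)+C\lambda\sqrt d\le W(z)+10\kappa^3t-\kappa t^2/4+C\lambda\sqrt d.$$
Substitute this into (18), divide by $\lambda=t/s$, and add (17). As $\sqrt d\le\kappa^3s$,
$$\beta\,\mathbb E_z[v\ell]\le s\big(-\tfrac14\kappa^{5/2}+\tfrac3{100}\kappa^{5/2}+C\kappa^3\big).$$
This proves (15). Since $\beta\delta\le\kappa^{80}$, inequality (14) now gives
$$\mathbb E_z[v\phi]\le-\frac{\kappa^{5/2}s}{16\beta}+C\delta s\le0.$$

**Step 5: Rejection sampling.** A trial accepts $X$ with probability $v(X)$. Off $U_f$, we have $v\ge w/2$. By goodness, (9) and $\mathbb P_z(X\in U_f)\le2\kappa^6$, the overall acceptance probability $\alpha$ is at least $0.001$.

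All trials fail with probability at most $e^{-0.001/\kappa}\le\delta$. Conditional on some acceptance, $\phi(Y)$ has mean $\mathbb E[v\phi]/\alpha\le C\rho$. Since $|\phi|\le2$ and $\delta\le\rho$, the lemma follows. ∎

### D. Proof of Lemma 4

Take $f=f_{k'}$ and $f'=f_k$. Since $k-k'\le\tau+1$, we have $|f'-f|\le2\delta$.

Let $\tilde{\mathbb E}$ refer to the actual first run of SAMPLE, and $\mathbb E_f$ to a run in which all coins use $f$. For each of its $Q$ coins, define $\xi_i$ as in Algorithm 1. Coins outside $\Omega$ have $\xi_i=0$.

Each $\xi_i$ has conditional mean zero under the actual law. Only the coin probabilities differ between the two laws, so the likelihood ratio of the ideal run to the actual run is
$$L=\prod_{i=1}^Q(1+\xi_i).$$

Both $\ln\psi$ and $\ln(1-\psi)$ are $1$-Lipschitz. Hence $|\xi_i|\le e^{\beta\bar\delta}-1\le2\kappa^{58}$, and $Q\max_i|\xi_i|\le2\kappa^{43}<1/2$. It follows that $L\ge1/2$ and
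$$\Big|L-1-\sum_i\xi_i\Big|\le4\kappa^{86}\le\beta\delta L.$$

Fix $y\in\Omega$. The selected coin is uniform, and $Y'$ is independent of the first run. The two runs use different slots, so we must specify how their laws are matched.

*Matching the laws.* In the schedule of Algorithm 1, let a fair shared bit decide which of the two groups of SAMPLE slots is called the first run. Conditional on this bit, the computation above is unchanged. Averaging over the bit, $Y$ and $Y'$ have the same law. Given the bit, $Y'$ is independent of $\xi$ and $\xi$ has mean zero, so $\mathbb E[\xi\ell'(Y')]=0$. Therefore
$$\mathbb E\ell'(x_k)=\mathbb E\big[(\tfrac12+Q\xi)\ell'(Y)+(\tfrac12-Q\xi)\ell'(Y')\big]=\tilde{\mathbb E}\Big[\Big(1+\sum_i\xi_i\Big)\ell'(Y)\Big].$$
The ideal law does not depend on the bit. Thus, by Lemma 3,
$$\mathbb E\ell'(x_k)\le\tilde{\mathbb E}\big[L\,(\ell'(Y)+\beta\delta|\ell'(Y)|)\big]=\mathbb E_f\big[\ell'(Y)+\beta\delta|\ell'(Y)|\big]\le C\rho.\qquad∎$$

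### E. Proof of Lemma 5

All probes of CUT lie in $\Omega$ by convexity. For every $f$ in the window,
$$\|g_j-\nabla f(x_j)\|\le\lambda+\sqrt d\Big(\frac{\lambda r}2+\frac{2\bar\delta}{\lambda r}\Big)\le\frac{4\sqrt{d\bar\delta}}r\le1.$$
In particular, $\|g_j\|\le2$.

Suppose that some $y\in\Omega$ has $\langle g_j,x_j-y\rangle\ge2\delta$ for all $j$. Then every $g_j$ is nonzero, and the set $y+\delta(\Omega-y)$ survives every cut. Its volume is $\delta^d\operatorname{vol}\Omega$.

Grünbaum's theorem [20] states that a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. After $\lceil3d\ln(1/\delta)\rceil$ cuts, less than $\delta^d\operatorname{vol}\Omega$ remains, a contradiction.

By the minimax theorem, $\max_y\sum_j\pi_j\langle g_j,x_j-y\rangle\le2\delta$. The gap is therefore at most $2\delta+4\sqrt{d\bar\delta}/r\le\kappa^{-11}\sqrt\delta$. ∎

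### F. Proof of Theorem 1

We use the schedule of Appendix D, in which the two runs of SAMPLE are assigned to their slots in random order.

At most $2K$ initial rounds use $x^\circ$. Since $T\theta\ge1$, they cost at most $2KT\theta\le T\bar\delta\le T\rho$.

Each block serves at most $K$ decisions. By Lemma 2, descending blocks serve at most
$$3\beta T\theta K=T\beta\bar\delta\le T\kappa^{58}$$
rounds. By Lemma 5, these rounds cost at most
$$T\kappa^{58}\kappa^{-11}\sqrt\delta=T\kappa^{167}\le T\delta^{2/3}\le T\rho.$$

Failures of FIT cost at most $T\delta$ in expectation. Every other round has conditional gap at most $C\rho$ by Lemma 4. The unconditional gap is at most the expected conditional gap, so summing proves the theorem. ∎

### G. Proof of Theorem 2

For $k>\tau$, all agents know $f=f_{k-\tau}$. Put $h=f_k-f$ and $\ell'=-\mathcal Df_k$, so that $|h|\le\delta$.

If $\delta>1/(8d^2)$, play a minimizer of $f$. There $\ell\le0$, so (3) bounds the gap by $3\sqrt\delta\le5\min\{\rho,\sqrt\delta\}$.

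Otherwise, $2\delta/\epsilon\le1$ and $\rho\le\sqrt\delta$. Play a draw from the density proportional to $e^{-f/\epsilon}$ on $\Omega$. The divergence theorem, applied as in Lemma 1(b), gives
$$\mathbb E[\mathcal Dq+\ell q/\epsilon]\le d\,\mathbb Eq$$
for every Lipschitz $q\ge0$. We use three choices of $q$.

- The choice $q=1$ gives $\mathbb E\ell\le d\epsilon$.
- The choice $q=\ell_+$ gives $\mathbb E\ell_+^2\le d\epsilon\,\mathbb E\ell_++2\epsilon$, and hence $\mathbb E\ell_+\le d\epsilon+\sqrt{2\epsilon}$.
- The choice $q=\delta-h$ gives $\mathbb E[\ell'-\ell]\le2d\delta+(2\delta/\epsilon)\mathbb E[\ell_+-\ell]$.

Combining them,
$$\mathbb E\ell'\le d\epsilon+2d\delta+2\sqrt2\,\delta/\sqrt\epsilon\le5\rho.$$
The first $\tau$ rounds cost at most $\tau$. ∎

### H. Proof of Theorem 3

*Validity.* Use the losses (7). Since $\mu\ge5\sqrt b$, the gradient of the perturbation has norm at most $1/5$ and is $8/25$-Lipschitz. The losses are therefore strongly convex and admissible. The amplitude changes by $\theta$ per round and vanishes at the end of each block, so Assumption 4 holds.

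If $n\ge2$ and $\delta\le1/(3072d)$, then $\mu\le1/(8\sqrt d)$. The perturbation then has zero gradient at every $p_i$. Thus $p_i$ always minimizes $f_{i,k}$, and $\omega_T=0$.

*Randomized algorithms.* By convexity, every term of (1) is nonnegative. Consider the rounds with $\nu/2\le l\le\nu$ in complete blocks. There are at least $T/8$ of them. In such a round, $x_{j,k}$ is independent of the block's pair $(\varsigma,\iota)$, and
$$\nabla f_k(x)=\frac x2+\varsigma\frac{b_k}\mu\gamma'([x]_\iota/\mu)e_\iota,\qquad b_k=\frac{|F|}n\theta l\in[b/4,b].$$

Choose the benchmark $y=-\varsigma e_\iota/2$, which depends only on the losses. For every $x$,
$$\begin{aligned}\mathbb E_{\varsigma,\iota}\langle\nabla f_k(x),x-y\rangle&=\frac{\|x\|^2}2+\frac{b_k}{2\mu d}\sum_{i=1}^d\gamma'([x]_i/\mu)\\&\ge\frac{b_k}{2\mu}+\|x\|^2\Big(\frac12-\frac{3b_k}{d\mu^3}\Big)\ge\frac b{8\mu}.\end{aligned}$$
The regret averaged over the random losses is thus at least
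$$\frac{Tb}{64\mu}\ge cT\min\{(d\delta^2)^{1/3},\sqrt\delta\}.$$
Some fixed loss sequence attains this bound.

*Deterministic algorithms.* Use (7) with $\mu=5\sqrt b$. The validity checks are unchanged. In the rounds above, the unconstrained minimizer $x^*$ of $f_k$ has norm at most $2b/\mu\le2/5$. Since $\langle\nabla f_k(x),x-x^*\rangle\ge0$,
$$\max_{y\in\Omega}\langle\nabla f_k(x),x-y\rangle=\langle\nabla f_k(x),x\rangle+\tfrac12\|\nabla f_k(x)\|\ge\tfrac1{10}\|\nabla f_k(x)\|.$$
Averaging the $\iota$th coordinate of the gradient over the sign gives
$$\mathbb E_\varsigma\|\nabla f_k(x)\|\ge\max\Big\{\frac{|[x]_\iota|}2,\ \frac{b_k}\mu|\gamma'([x]_\iota/\mu)|\Big\}\ge\frac{\sqrt b}{40}.$$
For the last inequality, use the first term when $|[x]_\iota|\ge\mu/4$, and use $\gamma'\ge1/2$ otherwise. For a deterministic algorithm, (1) is the sum of these pointwise maxima. Summing and fixing the losses gives $cT\sqrt\delta$. ∎

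## References

[1] Y. Hua, S. Liu, Y. Hong, K. H. Johansson, and G. Wang, "Distributed online bandit nonconvex optimization with one-point residual feedback via dynamic regret," arXiv:2409.15680, 2024.

[2] K. Lu and L. Wang, "Online distributed optimization with nonconvex objective functions via dynamic regrets," *IEEE Trans. Autom. Control*, pp. 6509–6524, 2023.

[3] A. Flaxman, A. Kalai, and H. B. McMahan, "Online convex optimization in the bandit setting: Gradient descent without a gradient," in *Proc. SODA*, 2005.

[4] Y. Nesterov and V. Spokoiny, "Random gradient-free minimization of convex functions," *Found. Comput. Math.*, 2017.

[5] Y. Zhang, Y. Zhou, K. Ji, and M. M. Zavlanos, "A new one-point residual-feedback oracle for black-box learning and control," *Automatica*, vol. 136, 2022.

[6] Y. Zhang, Y. Zhou, K. Ji, and M. M. Zavlanos, "Boosting one-point derivative-free online optimization via residual feedback," arXiv:2010.07378, 2020.

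[7] A. Roy, K. Balasubramanian, S. Ghadimi, and P. Mohapatra, "Multi-point bandit algorithms for nonstationary online nonconvex optimization," arXiv:1907.13616, 2019.

[8] G. Robert and G. Bianchin, "A one-point direct-search method for online nonconvex optimization with zeroth-order feedback," arXiv:2612.32196, 2026.

[9] N. Hallak, "A stationarity-based regret framework for time-varying nonconvex composite optimization," arXiv:2611.27218, 2026.

[10] B. H. Zhang, I. Anagnostides, E. Tewolde, R. E. Berker, G. Farina, V. Conitzer, and T. Sandholm, "Expected variational inequalities," arXiv:2502.18605, 2025.

[11] A. Nemirovski, S. Onn, and U. G. Rothblum, "Accuracy certificates for computational problems with convex structure," *Math. Oper. Res.*, 2010.

[12] D. Wierstra, T. Schaul, T. Glasmachers, Y. Sun, J. Peters, and J. Schmidhuber, "Natural evolution strategies," *J. Mach. Learn. Res.*, 2014.

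[13] M. Opper and C. Archambeau, "The variational Gaussian approximation revisited," *Neural Comput.*, 2009.

[14] J. C. H. Lee and P. Valiant, "Optimizing star-convex functions," in *Proc. FOCS*, 2016.

[15] I. Daubechies, R. DeVore, C. S. Güntürk, and V. Vaishampayan, "A/D conversion with imperfect quantizers," *IEEE Trans. Inf. Theory*, 2006.

[16] C.-H. Rhee and P. W. Glynn, "Unbiased estimation with square root convergence for SDE models," *Oper. Res.*, 2015.

[17] P. W. Glynn, "Likelihood ratio gradient estimation for stochastic systems," *Commun. ACM*, 1990.

[18] O. Besbes, Y. Gur, and A. Zeevi, "Non-stationary stochastic optimization," *Oper. Res.*, vol. 63, 2015.

[19] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," in *Proc. ICML*, 2017.

[20] B. Grünbaum, "Partitions of mass-distributions and of convex bodies by hyperplanes," *Pacific J. Math.*, 1960.
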